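# The Price of a Consistent Twist: Θ(d) versus Θ(√d) ReLU Units for Latent SIRS Models on Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Twisted sequential Monte Carlo for $d$ interacting Markov chains needs the twist at every single-site modification of the current state. TwistNet obtains these values by summing per-site embeddings and passing each modified sum through a small head. We determine how small the head can be for the latent SIRS model with fixed positive rates and masked, noisy snapshots. On every bounded-degree graph without isolated sites, a head with $W$ ReLU units has expected forward KL loss at least $cd-CW$, whatever the encoder, embedding width, depth and real weights. If the graph consists of bounded, independently initialized components, $o(d)$ units do no better than a linear head, to leading order. On square lattices, a small fixed loss per site takes $\Theta(d)$ units. If the scores need not be ratios of a single function, the answer drops to $\Theta(\sqrt d)$ units with unrestricted precision. On the same lattices, a block twist reaches this loss with $O(d)$ table look-ups per state, against order $d^2$ operations for TwistNet.

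## 1 INTRODUCTION

An epidemic on a contact network is driven by local events and is usually recorded through a few incomplete snapshots. Conditioning on the snapshots multiplies each transition rate by a ratio of look-ahead probabilities. Migliorini and Smyth (2026) approximate the look-ahead function by a learned twist, which supplies both the proposal and the intermediate targets of a sequential Monte Carlo (SMC) sampler.

Their architecture, TwistNet, rests on two choices. The expensive encoder never sees the current state, which enters only through a sum of embeddings followed by a cheap head. The scores are also *consistent*: they are ratios of one function. The head runs once per neighboring state, so the method scales well only if the head can stay small as $d$ grows.

Known bounds on sum pooling do not decide whether it can. On a finite state space, one real coordinate can store the whole state. Moreover, the training loss measures only differences of the log-twist, and a small loss per site allows a positive fraction of them to be wrong. Our results, all for the SIRS model of Section 2.1, are as follows.

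- On bounded-degree graphs without isolated sites, a ReLU head of size $o(d)$ leaves a forward Kullback–Leibler (KL) loss of order $d$. The twist error and the error of the intermediate targets are also at least of order $d$ (Theorem 1). For bounded, independently initialized components, such a head gains only $o(d)$ over a linear one (Theorem 2).
- On square lattices, the linear bound is attained. We build a local twist with arbitrarily small loss per site, without a mixing assumption (Proposition 3).
- On these lattices, consistency has a quadratic price. The same pooling architecture with untied queries needs only $\Theta(\sqrt d)$ ReLU units with real weights (Theorem 4).

The last result shows that counting the possible outputs of the head cannot prove the first. Our proof instead uses a Fourier inequality for discrete gradients of ReLU networks (Lemma 6).

## 2 BACKGROUND

### 2.1 The latent SIRS model

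Let $Z_t\in\{\mathsf S,\mathsf I,\mathsf R\}^d$, $t\in[0,T]$, evolve on a graph with $d$ sites from an arbitrary initial law $p_0$. The nonzero local rates $r_i(v\mid z)$ are

$$
\mathsf S\to\mathsf I:\ \ \alpha+\sum_{j\sim i}w_{ij}\mathbf 1\{z^j=\mathsf I\},\qquad \mathsf I\to\mathsf R:\ \ \beta,\qquad \mathsf R\to\mathsf S:\ \ \gamma .
$$

Snapshots $Y$ are taken at fixed times $0<\tau_1<\dots<\tau_K\le T$. Independently at each site and time, the label is masked with probability $p_{\rm mask}$. Otherwise each wrong label is reported with probability $\delta$. We always assume (A1), and invoke (A2) where needed.

**(A1) Positivity.** $\alpha,\beta,\gamma>0$, $\;0<w_-\le w_{ij}=w_{ji}\le w_+$, $\;p_{\rm mask}<1$ and $0<\delta<1/3$. We write $\kappa=(1-2\delta)/\delta>1$.

**(A2) Many tame edges.** At least $\nu d$ edges are *tame*: every site within distance three of their endpoints has degree at most $D$. Here $\nu>0$.

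Bounded-degree graphs without isolated sites satisfy (A2). So do, with high probability, the random graphs of constant expected degree used by Migliorini and Smyth (2026). Positive constants $c,C$ may change from line to line. They depend only on the constants in (A1)–(A2), on $T$ and on the snapshot times.

### 2.2 Twists and the sleep loss

Let $h^\star_t(z)$ be the likelihood of the snapshots after $t$ given $Z_t=z$. The posterior $P^\star$ has rates $r_i(v\mid z)s^\star_{i,t}(v,z)$, with *scores*

$$s^\star_{i,t}(v,z)=h^\star_t(z^{i\to v})/h^\star_t(z).$$

A proposal $Q$ has an initial law $q_0$ and uses other scores $s$. Both may depend on $Y$. For each $Y$, we take $\log s$ to be bounded and measurable in $t$. A twist $h^\psi$ induces the scores $h^\psi_t(z^{i\to v})/h^\psi_t(z)$.

We study $\mathcal L=\mathbb E_Y\,\mathrm{KL}(P^\star\|Q)$, with $Y$ drawn from the model. This is the expected continuous-time sleep objective minus its optimal value. The path density formula gives

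$$
\mathcal L=\mathbb E\,\mathrm{KL}(p_0^\star\|q_0)+\mathbb E\int_0^T\sum_{i,v}r_i(v\mid Z_t)\,\ell\big(s^\star_{i,t}(v,Z_t),s_{i,t}(v,Z_t)\big)\,dt, \tag{1}
$$

where $\ell(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Sums over $v$ exclude the current label.

Let $\pi^\star_t$ be the posterior marginal at time $t$. The intermediate target of twisted SMC has marginal $\pi^\psi_t\propto\pi_t^\star h^\psi_t/h_t^\star$. The twist error is $\varepsilon_t=\max_z|\log h_t^\psi(z)-\log h^\star_t(z)|$.

### 2.3 TwistNet

A TwistNet has embeddings $\Phi_{[i,v]}\in\mathbb R^m$, a pooled vector $S(z)=\sum_i\Phi_{[i,z^i]}$, and $\log h^\psi_t(z)=\phi(S(z))$. Its scores are

$$
\log s_{i,t}(v,z)=\phi\big(S(z)+\Psi_{[i,z^i,v]}\big)-\phi\big(S(z)\big),\qquad \Psi_{[i,u,v]}=\Phi_{[i,v]}-\Phi_{[i,u]}. \tag{2}
$$

Some restriction is necessary, since $m=1$ is universal when $\phi$ is arbitrary (Zaheer et al., 2017). A TwistNet has *size* $W\ge1$ if either of the following holds.

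**(H1) ReLU head.** The head has at most $W$ ReLU units. Each unit, and the output, reads an affine function of the input and of all earlier units. The width $m$ and the real weights are unrestricted.

**(H2) Finite precision.** The head is arbitrary, and the sum is computed in an abelian group with at most $2^W$ elements. An example is $m$ fixed-point accumulators of $W/m$ bits each.

In the lower bounds, both $\Phi$ and $\phi$ may depend arbitrarily on $t$, $Y$ and the model. Since the one-hot encoding is a pooled vector, (H1) covers every ReLU network of the state with $W$ units.

## 3 THE SIZE OF THE TWISTNET HEAD

### 3.1 A linear lower bound

**Theorem 1.** *Under (A1)–(A2), every TwistNet of size $W$, with any $q_0$, satisfies the following.*

*(a) $\mathcal L\ge cd-CW$.*

*(b) For all $t$ in an interval of positive length that does not depend on $d$,*

$$2\,\mathbb E\,\varepsilon_t\ \ge\ \mathbb E\,\mathrm{KL}(\pi^\star_t\|\pi^\psi_t)\ \ge\ cd-CW.$$

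*(c) Let $N$ particles follow $Q$ in continuous time and be resampled at most $M$ times, at any stopping times and by any rule. If $\widehat P$ is the law of a path selected from the final population, then*

$$\mathbb E\,\|\widehat P-P^\star\|_{\rm TV}\ \ge\ 1-C\,\frac{W+(M+1)\log N}{d}.$$

The proof is in Appendix B.3. Shortly before the last snapshot, the exact score of a linear number of sites depends on the state of a neighbor. We show that the scores of a small TwistNet are almost uncorrelated with those states.

**Consequences.** The head is evaluated at order $d$ states per particle and step. Under (H1), a sufficiently small loss per site therefore costs $\Omega(d^2)$ operations per step.

Part (b) limits two existing guarantees when $W=o(d)$. The effective sample size bound of Migliorini and Smyth (2026, Theorem 3) contains $e^{-4\varepsilon_t}$, and $\varepsilon_t$ is at least of order $d$ on average. The $\chi^2$-divergences between intermediate targets, which enter the bound of Golowich et al. (2026), are exponentially large on average.

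### 3.2 Reduction to a linear head

For household models we can identify the loss to leading order. Let $\mathcal L_{\rm lin}$ be the infimum of $\mathcal L$ over all $q_0$ and all site-wise twists $\log h_t(z)=\sum_iF_{i,t}(z^i)$. These are the TwistNets with a linear head.

**Theorem 2.** *Assume (A1). Suppose that every connected component has at most $b$ sites, and that the components are independent under $p_0$. For each $\eta>0$ there is a constant $C_{\eta,b}$ such that every TwistNet of size $W$ has*

$$\mathcal L\ \ge\ \mathcal L_{\rm lin}-\eta d-C_{\eta,b}W.$$

The proof is in Appendix B.4.

### 3.3 Block twists

Partition the sites into blocks. Let $\bar r$ be the rates obtained by treating every neighbor in another block as infected, and let $\bar h$ be the look-ahead function for these rates. The blocks evolve independently under $\bar r$, so $\bar h_t$ is a product of one table per block.

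**Proposition 3.** *Assume (A1). If the blocks have at most $b$ sites and $E_{\rm cut}$ edges join different blocks, then the twist $\bar h$ with $q_0\propto p_0\bar h_0$ has*

$$\mathcal L\le 2w_+T\,E_{\rm cut}.$$

*Its scores are those of a TwistNet whose head has one hidden layer of at most $3^bd$ ReLU units.*

The proof is in Appendix B.5. Each table solves a linear backward equation in at most $3^b$ unknowns. Given the tables, all scores at a state take $O(d)$ look-ups.

### 3.4 The price of consistency

Call a network *untied* if it uses equation (2) with an arbitrary table $\Psi$. The encoder is still independent of the state, and the state still enters through the pooled vector and the label being replaced. The scores, however, need not come from a twist.

**Theorem 4.** *Under (A1)–(A2), every untied network whose head has $W\geq 1$ ReLU units has $\mathcal L\ge cd-CW^2$.*

*On the $\sqrt d\times\sqrt d$ lattice, with four or eight neighbors, fix a sufficiently small $\eta>0$. Under (A1), the least number of ReLU units that achieves $\mathcal L\le\eta d$ is*

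$$\Theta(d)\ \text{ for TwistNet},\qquad \Theta(\sqrt d)\ \text{ for untied networks},$$

*with constants that may depend on $\eta$. In both upper bounds, the head does not depend on $t$ or $Y$.*

The proof is in Appendix B.6. The untied construction uses depth and bit length of order $\sqrt d$. It separates the two classes, but we do not propose it as a practical design.

## 4 CONCLUSIONS

For the latent SIRS model on bounded-degree graphs without isolated sites, no improvement of the encoder can compensate for a ReLU head of sublinear size. On lattices, the remedy is to apply the nonlinearity within blocks and update only the block that changes.

Our constants are small, so the results concern scaling and do not conflict with experiments at a few hundred sites. Theorem 1(c) is uninformative once $M\log N$ is of order $d$. The proofs use spontaneous infection and label noise, so they do not cover wildfire models without spontaneous ignition. Smooth activations are covered only through (H2).

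---

# Supplementary Materials

## A Background

**Lower bounds for networks.** Wagstaff et al. (2019) bound the width of sum pooling for continuous inputs, which does not apply to a finite state space. Gröger and Turán (1991) and Roychowdhury et al. (1994) prove linear bounds for exact computation with threshold gates. Lemma 5 iterates their halving argument. Nisan's (1993) simulation tolerates errors, at a logarithmic cost per gate. These results concern the values of a function, which the sleep loss does not directly measure.

The closest recent result is that of Paul (2025). It bounds the entanglement of a network with $W$ nonlinearities by $O(W\log d)$, under analyticity and boundedness assumptions that exclude ReLU. Lemma 6 controls discrete gradients, allows arbitrary weights and loses no logarithm. Its use of the phase $e^{\mathrm if}$ is inspired by Nayak (1999) and Kerenidis and de Wolf (2004).

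**Related work.** The untied construction adapts bit extraction (Bartlett et al., 1998; Vardi et al., 2022). The matching lower bound counts sign patterns, as in Goldberg and Jerrum (1995). Saremi (2019) and Chao et al. (2023) compare gradient and unconstrained score networks in continuous space. Blocking appears in Rebeschini and van Handel (2015) and, with twisting, in Ning (2026). Guiding by a simplified backward filter follows van der Meulen and Schauer (2020). The step from likelihood ratios to sample sizes in Theorem 1(c) follows Chatterjee and Diaconis (2018).

## B Proofs

### B.1 Discrete gradients of pooled functions

A *subcube* is a family of states $z(x,x')$, with $x,x'\in\{0,1\}^n$. Each of the $2n$ bits chooses between two labels at its own site, and all other sites are fixed. Expectations and norms in this subsection use the uniform law.

Call $f(x,x')$ *$W$-split* if there are countably many *pieces*, that is, pairs $A_k,B_k:\{0,1\}^n\to[0,1]$, such that:

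- $\sum_kA_k(x)B_k(x')=1$ everywhere;
- on the support of $A_kB_k$, the function $f$ is *additive*, meaning $f=f_k(x)+f_k'(x')$;
- the masses $p_k=\mathbb EA_k\,\mathbb EB_k$ satisfy $\sum_kp_k^{7/8}\le3^W$.

Scaling $f$ or adding an affine function preserves this property.

**Lemma 5.** *On any subcube, the log-twist of a TwistNet of size $W$ is $W$-split.*

*Proof.* The pooled vector is a function of $x$ plus a function of $x'$. Under (H2), split according to these two values. There are at most $4^W$ pieces, so $\sum p_k^{7/8}\le4^{W/8}$.

Under (H1), treat the units in order. On a piece $(A,B)$ where all earlier units are additive, the next pre-activation is $a(x)+b(x')$. Let $a_0$ be a median of $a$ under the weight $A$. Dividing ties fractionally, write $A=A_-+A_+$ with equal means, where $a\le a_0$ on the support of $A_-$ and $a\ge a_0$ on that of $A_+$. Split $B$ in the same way at a median $b_0$.

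If $a_0+b_0\ge0$, the unit equals $a+b$ on $(A_+,B_+)$. Otherwise it vanishes on $(A_-,B_-)$. Keep that quarter and repeat on the other three. This gives $3^{l-1}$ pieces of relative mass $4^{-l}$ for each $l\ge1$. Their masses sum to one, so they exhaust $AB$ at every point of the finite cube. Each unit therefore multiplies $\sum p_k^{7/8}$ by

$$\sum_{l\ge1}3^{l-1}4^{-7l/8}=(4^{7/8}-3)^{-1}<3.\qquad\square$$

Write $\mathrm i=\sqrt{-1}$ and $D_jf=f(x\oplus e_j,x')-f(x,x')$.

**Lemma 6.** *If $f$ is $W$-split, then*

$$U=\sum_{j:\,x_j=0}(-1)^{x'_j}e^{\mathrm iD_jf}\qquad\text{satisfies}\qquad\mathbb E|U|^2\le120\,n(W+1).$$

*Proof.* Consider the self-adjoint operator

$$(\mathcal Ag)(x,x')=\sum_j(-1)^{x'_j}g(x\oplus e_j,x').$$

The Fourier transform in $x$ diagonalizes it. At frequency $\xi\in\{0,1\}^n$, the eigenvalue is $\sum_j(-1)^{\xi_j+x'_j}$. Let $\Pi_\lambda$ project onto the eigenvalues of modulus at least $\lambda$. If $g=a(x)b(x')$ with $|a|,|b|\le1$, then Parseval's identity and Hoeffding's inequality give

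$$
\|\Pi_\lambda g\|^2\le\sum_\xi|\hat a(\xi)|^2\;\mathbb P_{x'}\Big(\Big|\sum_j(-1)^{\xi_j+x'_j}\Big|\ge\lambda\Big)\le2e^{-\lambda^2/2n}.
$$

Now take $g=e^{\mathrm if}=\sum_kA_ke^{\mathrm if_k}\,B_ke^{\mathrm if'_k}$. At most $1/q$ pieces have mass at least $q$. The remaining pieces have total mass at most $3^Wq^{1/8}$. Their sum has modulus at most the sum of their weights $A_kB_k$, which is at most one. Its squared norm is therefore at most $3^Wq^{1/8}$, and

$$\|\Pi_\lambda g\|\le\sqrt2\,q^{-1}e^{-\lambda^2/4n}+3^{W/2}q^{1/16}.$$

Choosing $q=e^{-\lambda^2/5n}$ gives $\|\Pi_\lambda g\|^2\le\min\{1,\,6\cdot3^We^{-\lambda^2/40n}\}$. Hence

$$\|\mathcal Ag\|^2=\int_0^\infty\|\Pi_{\sqrt u}\,g\|^2du\le40n\big(1+\log(6\cdot3^W)\big)\le120n(W+1).$$

The same bound holds for $\tilde g=g\exp(\tfrac{\mathrm i\pi}2\sum_jx_j)$. Let $U'$ be the sum defining $U$, taken instead over $x_j=1$. Then $\mathcal Ag/g=U+U'$ and $\mathcal A\tilde g/\tilde g=\mathrm i(U-U')$. Since $|g|=|\tilde g|=1$, the triangle inequality finishes the proof. $\square$

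### B.2 The posterior before the last snapshot

Let $\tau=\tau_K$, and let $g_k(v)$ be the likelihood of the report at site $k$ and time $\tau$ when the label is $v$. Ratios of its values lie in $[1/\kappa,\kappa]$. Define

$$
u(z)=\sum_{k,v}r_k(v\mid z)\Big(\frac{g_k(v)}{g_k(z^k)}-1\Big),\qquad R(z)=\log h^\star_{\tau-\theta}(z)-\sum_k\log g_k(z^k)-\theta u(z).
$$

**Lemma 7.** *There is a constant $C_1$ such that, for all sufficiently small $\theta>0$, all $Y,z,v$, and every endpoint $i$ of a tame edge,*

$$|R(z^{i\to v})-R(z)|\le C_1\theta^2.$$

*Proof.* Take $\theta<\min\{1,\tau_K-\tau_{K-1}\}$, with $\tau_0=0$. Then $h^\star_{\tau-\theta}(z)$ is an integral over paths on $[\tau-\theta,\tau]$ that start at $z$. The integrand has one factor per site $k$. This factor is the product of the rates of the jumps of $k$, its survival term $\exp(-\int\text{exit rate})$, and its final value of $g_k$. It depends only on the paths of $k$ and its neighbors.

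Let $\mathbb E^\star_z$ denote expectation under the normalized integrand. Let $J_A$ count the jumps in a set $A$, and let $A_l$ be the set of sites at distance exactly $l$ from $i$. Put $\Lambda=\alpha+\beta+\gamma+Dw_+$.

**Step 1: Jump counts.** Let $k$ have degree at most $D$. It makes at most two jumps up to its first visit to $\mathsf I$, and at most one if there is no such visit. Condition on this initial segment and on all other paths.

Compare a continuation with $l$ further jumps to the one that stays in $\mathsf I$. The jump rates of $k$ contribute at most $\Lambda^l$. The jump rates of its neighbors do not increase. The survival and emission terms change by a bounded factor. The jump times determine the continuation and have volume at most $\theta^l/l!$.

Thus $l$ further jumps have conditional probability at most $C(\Lambda\theta)^l/l!$. By Hölder's inequality, $\mathbb E_z^\star a^{J_{A_1\cup A_3}}\le C$ for $a=\Lambda/\alpha$.

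**Step 2: Jumps at distance two are rare.** Condition on the paths outside $A_2$, and compare with constant paths on $A_2$. Each jump rate in $A_1\cup A_3$ changes by a factor of at most $a$. So $J:=J_{A_2}$ equals $l$ with conditional probability at most $Ca^{J_{A_1\cup A_3}}(C\theta)^l/l!$. Step 1 gives

$$\mathbb E^\star_z\big[a^J\mathbf 1\{J\ge1\}\big]\le C\theta. \tag{3}$$

**Step 3: Local expansion.** Let $B=\{i\}\cup A_1$, and fix the paths $\omega$ outside $B$. Integrate the factors of $B\cup A_2$ over the paths on $B$. Divide by $\prod_{k\in B}g_k(z^k)$, and by the value of the $A_2$ factors when the paths on $B$ are constant. Call the result $I(z\mid\omega)$. The second divisor does not depend on $z^i$. Hence, for $z'=z^{i\to v}$,

$$\frac{h^\star_{\tau-\theta}(z')}{h^\star_{\tau-\theta}(z)}=\frac{g_i(v)}{g_i(z^i)}\,\mathbb E^\star_z\,\frac{I(z'\mid\omega)}{I(z\mid\omega)}.$$

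Constant paths contribute a number in $[e^{-C\theta},1]$ to $I$. Paths with $l\ge1$ jumps contribute at most $Ca^J(C\theta)^l/l!$. If $J=0$, the terms with zero and one jump give $I=1+\theta u_B(z)+O(\theta^2)$, where $u_B$ is the part of $u$ with $k\in B$. Since $u-u_B$ does not depend on $z^i$,

$$\frac{I(z'\mid\omega)}{I(z\mid\omega)}=1+\theta\big(u(z')-u(z)\big)+O\big(\theta^2+\theta a^J\mathbf 1\{J\ge1\}\big).$$

Take expectations, apply (3), and take logarithms. $\square$

Fix a small constant $\theta_0<(\tau_K-\tau_{K-1})/4$. The *window* consists of the times $t=\tau-\theta$ with $\theta\in[\theta_0/2,\theta_0]$. Set

$$b_\pm=2\theta(\kappa-1)w_\pm,\qquad\zeta=1-\cos(\pi w_-/w_+)>0.$$

We choose $\theta_0$ so that, throughout the window, Lemma 7 applies and

$$b_+\le1,\qquad C_1\theta^2\le\min\{b_-/4,\ \zeta b_+/(32\pi)\}. \tag{4}$$

From now on, $c$ and $C$ may depend on $\theta_0$.

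**Lemma 8.** *Assume (A2). For each $t$ in the window there is a $\sigma$-field $\Xi\supseteq\sigma(Y)$, given which $Z_t$ is uniform on a subcube. Its bits encode $\mathsf S$ as $0$ and $\mathsf I$ as $1$, and $\mathbb P(n\ge cd)\ge1-e^{-cd}$. On this subcube,*

$$\log h^\star_t=\mathrm{const}+\sum_{j=1}^n\big(a_jx_j+a'_jx'_j-b_jx_jx'_j\big)+R, \tag{5}$$

*where $|a_j|,|a_j'|\le C$, $\;b_j\in[b_-,b_+]$, and flipping one bit changes $R$ by at most $C_1\theta^2$.*

*Proof.* Construct $Z$ from independent Poisson marks. Each site has marks of three types, with rates $\alpha,\beta,\gamma$. Each directed edge has transmission marks at rate $w_{ij}$. A mark triggers its transition whenever that transition is applicable. Generate the reports from further independent variables.

Greedily choose an induced matching of at least $\nu d/(2D^2)$ tame edges. Call one of these edges *active* if both endpoints satisfy the following conditions:

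- no incident edge has a mark in $[0,\tau]$;
- the site has exactly three marks in $[0,\tau-2\theta]$, of types $\alpha,\beta,\gamma$ in this order;
- it has exactly one mark in $(\tau-2\theta,\tau]$, of type $\alpha$;
- its report variable at time $\tau$ reports the label $\mathsf I$ correctly.

The matching is induced, so these events are independent across its edges. Each has probability at least $c$. Chernoff's bound gives the claim on the number $n$ of active edges.

Let $\Xi$ record all the randomness except the times of the last marks at active endpoints. Such an endpoint is in $\mathsf S$ at time $\tau-2\theta$, whatever its initial label, and in $\mathsf I$ at time $\tau$. It affects no other site up to $\tau$. Thus $Y$ and the other coordinates of $Z_t$ are $\Xi$-measurable. The unrecorded times are independent and uniform on an interval with midpoint $t$. They therefore give $2n$ independent fair bits.

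Finally, $u$ is a sum of site terms and edge terms, and only active edges join two varying sites. Both endpoints of such an edge are reported as $\mathsf I$. If its weight is $w$, its term is $w(\kappa-1)(x_j+x'_j-2x_jx'_j)$. Lemma 7 now gives (5). $\square$

### B.3 Proof of Theorem 1

Define

$$\mathcal H_t=\sum_{i,v}r_i(v\mid Z_t)\Big(\sqrt{s^\star_{i,t}(v,Z_t)}-\sqrt{s_{i,t}(v,Z_t)}\Big)^2,\qquad H=\tfrac12\int_0^T\mathcal H_t\,dt.$$

**Step 1: Many scores are wrong.** Fix $t$ in the window and condition on $\Xi$, with $n\ge cd$. By Lemma 5, the function

$$f=\frac{\pi}{b_+}\Big(\log h^\psi_t-\sum_ja_jx_j\Big)$$

is $W$-split. Call $j$ *wrong* at $(x,x')$ if $x_j=0$ and $|D_jf+\pi b_jx'_j/b_+|>\zeta/16$. Consider

$$U_0=\sum_{j:\,x_j=0}(-1)^{x'_j}\cos(\pi b_jx'_j/b_+).$$

Its $n$ terms are independent and bounded by one. Each has mean $(1-\cos(\pi b_j/b_+))/4\ge\zeta/4$. With $U$ as in Lemma 6,

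$$\operatorname{Re}U\ge U_0-\zeta n/16-2\,\#\{\text{wrong }j\}.$$

By Chebyshev's inequality and Lemma 6, both $U_0\ge3\zeta n/16$ and $|U|\le\zeta n/16$ hold except with probability $CW/n$. In that case at least $\zeta n/32$ indices are wrong.

At a wrong index, (4) and (5) give $|\log s-\log s^\star|\ge\zeta b_+/(32\pi)$ for the corresponding infection. Its prior rate is at least $\alpha$, and $s^\star\ge c$. Hence $\mathbb P(\mathcal H_t<cd)\le CW/d$.

**Step 2: The loss.** Apply Markov's inequality to the measure of the times in the window at which $\mathcal H_t<cd$. For a constant $c_2>0$, we obtain

$$\mathbb P(H\ge c_2d)\ge1-CW/d. \tag{6}$$

By (1), $\mathcal L\ge2\,\mathbb EH$. This proves (a).

**Step 3: The sampler.** Fix $Y$, and let $L=dQ/dP^\star$ on the paths with $p_0^\star(Z_0)>0$. By the path density formula, $\sqrt L\,e^H$ is the product of $\sqrt{q_0/p_0^\star}(Z_0)$ and the likelihood ratio of the rates $r\sqrt{ss^\star}$ to the rates $rs^\star$. Hence $\mathbb E_{P^\star}[\sqrt L\,e^H]\le1$.

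Among these paths, let $E=\{H\ge c_2d,\ L\le e^{-c_2d}\}$. Then

$$Q(E)\le e^{-c_2d},\qquad P^\star(E)\ge P^\star(H\ge c_2d)-e^{-c_2d/2}.$$

Sum $Q(E\mid\text{path so far})$ over the particles. This sum is a martingale between resampling times, and each resampling multiplies it by at most $N$. Dividing by $N$ at each resampling makes it a supermartingale, so $\widehat P(E)\le N^{M+1}Q(E)$. Averaging over $Y$ and using (6),

$$\mathbb E\|\widehat P-P^\star\|_{\rm TV}\ge1-CW/d-e^{-c_2d/2}-N^{M+1}e^{-c_2d}.$$

This proves (c) when $(M+1)\log N\le c_2d/2$. Otherwise (c) is trivial for $C\ge2/c_2$.

**Step 4: The intermediate target.** Fix $t$ in the window, and let $F=\log h^\psi_t-\log h^\star_t$. The functional $\Gamma(\mu)=\log\mu(e^F)-\mu(F)$ is nonnegative and concave, and

$$\mathrm{KL}(\pi_t^\star\|\pi^\psi_t)=\Gamma(\pi^\star_t)\le2\varepsilon_t.$$

By concavity, we may condition on $\Xi$ and then on a piece $k$ from Lemma 5. The normalized piece is a product law $\mu\otimes\mu'$ with density at most $1/p_k$.

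Marton's (1986) inequality states that any law $\mu$ on $\{0,1\}^n$ can be coupled to the uniform law with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\mu\|\mathrm{unif})/2}$. So there are two kernels that take the uniform law to $\mu$ and to $\mu'$. Together they change at most $\sqrt{n\log(1/p_k)}$ bits on average.

Let $\sigma_\rho$ be the law of $n$ independent pairs of fair bits with correlation $\rho$. Apply the two kernels independently to $x$ and $x'$, and call the resulting law $\tilde\sigma_\rho$. Its marginals are $\mu$ and $\mu'$, and $\tilde\sigma_0=\mu\otimes\mu'$. By data processing, $\mathrm{KL}(\tilde\sigma_\rho\|\tilde\sigma_0)\le n\rho^2$.

Since $\log h^\psi_t$ is additive on the piece, its mean does not depend on $\rho$. The Gibbs variational inequality gives

$$
\begin{aligned}
\Gamma(\tilde\sigma_0)&\ge(\tilde\sigma_0-\tilde\sigma_\rho)(\log h^\star_t)-n\rho^2\\
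&\ge(\sigma_0-\sigma_\rho)(\log h^\star_t)-C\sqrt{n\log(1/p_k)}-n\rho^2 .
\end{aligned}
$$

The laws $\sigma_0$ and $\sigma_\rho$ can be coupled to differ in $\rho n/2$ bits on average. By (4) and (5), the first term is at least $\rho n(b_-/4-C_1\theta^2/2)\ge\rho nb_-/8$. Take $\rho=b_-/16$ and average over the pieces. Jensen's inequality gives

$$\sum_kp_k\log(1/p_k)\le8\log\sum_kp_k^{7/8}\le9W.$$

The average of $\Gamma$ is therefore at least $nb_-^2/256-C\sqrt{nW}\ge cn-CW$. Averaging over $\Xi$ proves (b). $\square$

### B.4 Proof of Theorem 2

Constants here may depend on $b$. The posterior factorizes over components. Each exact score depends only on its own component and lies in $[\kappa^{-bK},\kappa^{bK}]$. The constant twist thus incurs loss at rate at most $Cd$. Choose $t_0>0$ so that its loss on $[0,t_0]$ is at most $\eta d/2$.

Fix $Y$ and $t\ge t_0$, and let constants depend on $t_0$ as well. By (A1), every state $a$ of every component has posterior probability $\pi(a)\ge p$, for a constant $p>0$.

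Let $f=\log h_t^\psi$, and draw the other components $Z^{\rm out}$ from the posterior. For a site $i$ of the component, let $v$ be the successor of $a^i$ in the SIRS cycle, and set

$$X_{i,a}=f(a^{i\to v},Z^{\rm out})-f(a,Z^{\rm out}),\qquad\chi_{i,a}(\omega)=\mathbb Ee^{\mathrm i\omega X_{i,a}}.$$

The loss rate at time $t$ is

$$\sum_{i,a}\pi(a)\,r_i(v\mid a)\,\mathbb E\,\ell\big(s^\star_{i,t}(v,a),e^{X_{i,a}}\big). \tag{7}$$

**Step 1: The scores ignore the rest of the household.** Let $a^\circ$ be $a$ with every site other than $i$ set to $\mathsf S$. We claim that, for every real $\omega$,

$$\sum_{i,a}|\chi_{i,a}(\omega)-\chi_{i,a^\circ}(\omega)|\le C\sqrt{dW}. \tag{8}$$

Change one site at a time, and split the resulting sum into a bounded number of parts. It then suffices to treat at most one triple $(i,a,a')$ per component, where $a$ and $a'$ differ at a single site other than $i$.

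The states $a,a',a^{i\to v},a'^{\,i\to v}$ form a square. Write the law of each such component as a mixture that gives weight $p$ to the uniform law on its square. Condition on which components use their squares, and on the states of the others. The result is a uniform subcube, in which $x_j$ changes site $i$ and $x'_j$ chooses between $a$ and $a'$.

Apply Lemma 6 to $\omega f+\sum_j\vartheta_jx_j$, with a deterministic phase $\vartheta_j$ for each component. The components are independent, so the unconditional mean of $U$ is

$$\frac p4\sum_je^{\mathrm i\vartheta_j}\big(\chi_{i,a}(\omega)-\chi_{i,a'}(\omega)\big).$$

Choosing phases that make every term nonnegative proves (8).

**Step 2: Comparison with a linear head.** Replace $\ell$ in (7) by $\min\{\ell,\Lambda\}$ for a constant $\Lambda$. The function $x\mapsto\min\{\ell(s,e^x),\Lambda\}-\Lambda$ is continuous and compactly supported, and its derivative has bounded variation. Its Fourier transform is therefore at most $C_\Lambda/(1+\omega^2)$, uniformly over the possible values of $s$. By Fourier inversion and (8), replacing $X_{i,a}$ by $X_{i,a^\circ}$ changes the truncated sum by at most $C_\Lambda\sqrt{dW}$.

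Now $X_{i,a^\circ}=F_i(v)-F_i(a^i)$ for a random function $F_i$ that does not depend on $a$. Fix its realization. If no term at site $i$ is truncated, these terms sum to the loss of the site-wise twist $F_i$. Otherwise they sum to at least $p\Lambda\min\{\alpha,\beta,\gamma\}$, which exceeds the loss of $F_i=0$ for large $\Lambda$.

In both cases the sum is at least the best site-wise loss at $i$. These minimizations are independent across sites. Integrating over time gives

$$\mathcal L\ge\mathcal L_{\rm lin}-\eta d/2-C\sqrt{dW}\ge\mathcal L_{\rm lin}-\eta d-C_{\eta,b}W.\qquad\square$$

### B.5 Proof of Proposition 3

Let $\bar P^\star$ be the posterior of the model with rates $\bar r$ and initial law $p_0$. It has initial law $q_0$ and rates $\bar r\bar s$, where $\bar s$ denotes the scores of $\bar h$. The proposal $Q$ has rates $r\bar s$. Let $p(Y)$ and $\bar p(Y)$ be the marginal likelihoods of the two models. Then

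$$
\frac{dP^\star}{d\bar P^\star}=\frac{\bar p(Y)}{p(Y)}\prod_{\rm jumps}\frac r{\bar r}\;e^{\int\sum(\bar r-r)dt},\qquad
\frac{d\bar P^\star}{dQ}=\prod_{\rm jumps}\frac{\bar r}r\;e^{-\int\sum(\bar r-r)\bar s\,dt}.
$$

The jump factors cancel in the product. Since $\bar r\ge r$ and $\sum(\bar r-r)\le2w_+E_{\rm cut}$,

$$\log\frac{dP^\star}{dQ}\le\log\frac{\bar p(Y)}{p(Y)}+2w_+TE_{\rm cut}.$$

The first term has mean $-\mathrm{KL}(p\|\bar p)\le0$, which proves the bound on $\mathcal L$.

Up to a term independent of $z$, we can write $\log\bar h_t(z)=\sum_{B,a}c_{B,a}\mathbf 1\{z^B=a\}$ with $c_{B,a}\ge0$. For each block $B$ and block state $a$, give the pooled vector the coordinate

$$c_{B,a}\Big(1-\sum_{i\in B}\mathbf 1\{z^i\ne a^i\}\Big).$$

This is a sum of per-site terms, and its positive part is $c_{B,a}\mathbf 1\{z^B=a\}$. The head adds the positive parts of all coordinates. $\square$

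### B.6 Proof of Theorem 4

**Step 1: Lower bound for untied networks.** Fix $t$ in the window and condition on $\Xi$, with $n\ge cd$. When $x_j=0$, the log-score of the corresponding infection is $F_j(S)=\phi(S+\Psi_j)-\phi(S)$, for a fixed vector $\Psi_j$. Define the guess $\hat x_j=\mathbf 1\{F_j(S)<a_j-b_j/2\}$ for every $j$.

The direct linear term of the output cancels in $F_j$, up to a constant. So $\hat x$ depends on $S$ only through the $W$ linear forms that feed the units. Regard these as a point of $\mathbb R^W$.

For each of the $n+1$ inputs $S$ and $S+\Psi_j$, the signs of fewer than $2^W$ affine functions determine the activation pattern. For each $j$ and each of the $4^W$ pairs of patterns, one more affine function determines $\hat x_j$. In total there are $k\le3n4^W$ affine functions. They have at most $\sum_{l\le W}2^l\binom kl\le(2k+1)^W$ sign vectors. If $W^2\le cn$ for a small $c$, then $\hat x$ takes at most $e^{n/64}$ values.

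For each fixed value, the number of $j$ with $x_j=0$ and $x'_j\ne\hat x_j$ is $\mathrm{Bin}(n,1/4)$. It is at most $n/8$ with probability at most $e^{-n/32}$. By a union bound, the actual guess has more than $n/8$ such errors with probability at least $1-e^{-n/64}$.

At each error, (4) and (5) give $|\log s-\log s^\star|\ge b_-/4$. Hence $\mathbb E\mathcal H_t\ge cd$ throughout the window. Thus $\mathcal L\ge cd$ whenever $W^2\le cd$, which implies $\mathcal L\ge cd-CW^2$ for all $W$.

**Step 2: An untied network for the block twist.** Let $L=\lceil\sqrt d\rceil$, and place the blocks in an $L\times L$ array. Encode each block state as a ternary integer below $3^b$. Store each row as an $L$-digit integer in base $3^b$. These $L$ registers are sums of per-site terms. They form the first coordinates of $S(z)$, and its other coordinates are zero.

The query $\Psi_{[i,u,v]}$ is zero on the registers. Its other coordinates hold:

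- one-hot vectors for the row and column of the block of $i$;
- the number $\Lambda=bK\log\kappa$;
- the table of values $\log\bar s_{i,t}(v,\cdot)+\Lambda\in[0,2\Lambda]$, indexed by block states.

For $0\le a\le A$ and $e\in\{0,1\}$, one unit computes the gate $ae=(a-A(1-e))_+$. For integers $a$ and $k$, two units compute $\mathbf 1\{a\ge k\}=(a-k+1)_+-(a-k)_+$.

The head first selects a register with $L$ gates. It then extracts the digits, starting from the most significant. Each digit is a sum of $3^b-1$ threshold indicators, and its contribution is subtracted before the next digit is read. Another $L$ gates select the required digit. Finally, $O(3^b)$ units convert this digit to a one-hot vector and select the table entry, and the output subtracts the coordinate holding $\Lambda$.

The head has $O(3^b\sqrt d)$ units and returns zero on $S(z)$ itself. So equation (2) gives exactly the scores $\bar s$.

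**Step 3: Lattices.** Cut the lattice into blocks of side at most $l$. Then $b\le l^2$ and $E_{\rm cut}\le6d/l$. For $l\ge12w_+T/\eta$, Proposition 3 gives $\mathcal L\le\eta d$. That proposition and Step 2 give the two upper bounds. For $\eta$ below a fixed constant, Theorem 1(a) and Step 1 give the matching lower bounds. $\square$
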